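# Isolated Undifferentiable Structures of an NDS: Their Worst-Case Number and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many subsystem connection matrices (SCMs) of a networked dynamic system (NDS) can each be locally identifiable and yet all give the same external behavior. The subsystems are regular descriptor systems, and the SCM is restricted only by regularity of the NDS. Let $p$ and $q$ be the normal rank deficiencies of the transfer matrices from internal inputs to external outputs and from external inputs to internal outputs. When $pq=0$, the answer is known to be one. For $1\le p\le q$, the worst-case number is proven to be $(p+\sqrt{q/p})^{(1+o(1))pq}$ as $q\to\infty$, uniformly in $p$. The upper bound holds for any number of subsystems, of any order and with any number of ports. The lower bound is reached by finite undifferentiable regions, at specific SCMs of stable systems with one subsystem and one external input. For $q\le p^3$, the worst case is within a factor $e^{O(pq)}$ of the Grassmannian degree known from pole placement. For fixed $\varepsilon>0$ and large $q\ge p^{3+\varepsilon}$, it is far larger. In particular, raising $p$ from zero to one raises it from $1$ to $q^{(1/2+o(1))q}$.

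## I. Introduction

The interactions among the subsystems of a networked dynamic system (NDS) must often be inferred from external signals. Estimation is usually carried out by a local search, and its outcome is usually validated by a local test. It therefore matters how many different structures can pass such a test while explaining the data equally well.

Two NDS descriptions are common. In the first, nodes are signals and edges are unknown transfer functions. Local identifiability of such networks is studied in [5], [6], and [7] shows that generic local identifiability does not imply generic global identifiability. In the second, which is adopted here, nodes are known subsystems and the unknown is a constant subsystem connection matrix (SCM).

For the second description, the available criteria depend on two transfer function matrices (TFMs). These are $G_{yv}$, from internal inputs to external outputs, and $G_{zu}$, from external inputs to internal outputs. Zhou [2] proves identifiability when $G_{yv}$ is of full normal column rank and $G_{zu}$ is of full normal row rank. With one hypothesis of this kind, identifiability reduces to a linear test [3], [4], [1, Corollary 1]. The SCMs that cannot be differentiated from a given one are then described by linear equations, so local and global identifiability coincide. Zhou and Yin [1] state the same conclusions when both hypotheses fail. That extension does not hold, as Section VI shows.

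This paper determines how much of it can be kept. If the two rank deficiencies are $p,q\ge1$, at most $(40p+1200\sqrt{q/p})^{pq}$ locally identifiable SCMs share one TFM, however large the network is. For $p\le q$, two families of examples show that the logarithm of this bound is asymptotically exact. The first attains the degree of a Grassmannian, the number that Brockett and Byrnes [8] found for pole placement. The second overtakes it beyond $q\approx p^3$. We know of no published bound that depends only on $p$ and $q$.

Several tools come from elsewhere. The examples use the reality of Schubert calculus, due to Vakil [11] and, in the form needed here, to Mukhin, Tarasov and Varchenko [10]. The link between Wronskians and pole placement is explained in [9]. The upper bound counts critical points in the manner of Milnor [15]. It also relates the multidegrees of matrix inversion to pairs of matrices with zero product, as in [12], [13], and applies Bézout's theorem to kernel equations, as in [14].

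Section II states the problem. Section III gives the upper bound and Section IV the constructions. Section V combines them, Section VI works out an example, and Section VII concludes. The longer proofs are in the appendix.

As for notation, FCR means full column rank, and $col\{\cdot\}$ and $diag\{\cdot\}$ denote stacked and block diagonal matrices. The rank of a rational matrix is its normal rank, unless the matrix is evaluated at a point. For a space $\mathcal W$ of columns, $\mathcal W^\perp$ is the space of rows annihilating it. $\mathbb P^n$ is complex projective space, and $h_i$ is the hyperplane class of the $i$-th factor in a product of such spaces.

## II. Problem Formulation and Preliminaries

Following [1], the NDS consists of $N\ge1$ real subsystems

$$
\begin{bmatrix}E(i)\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&B_{xv}(i)&B_{xu}(i)\\ C_{zx}(i)&D_{zv}(i)&D_{zu}(i)\\ C_{yx}(i)&D_{yv}(i)&D_{yu}(i)\end{bmatrix}
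\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
$$

where $\delta$ is the time derivative or the forward shift. The stacked internal signals are connected by $v=\Phi z$, with $\Phi\in\mathbb R^{m_v\times m_z}$. One assumption is made throughout.

**A1)** Each pencil $\lambda E(i)-A_{xx}(i)$ is regular, and the admissible SCMs are all the real matrices that make the NDS regular.

Let $G_{yu},G_{yv},G_{zu},G_{zv}$ be the block diagonal TFMs of the unconnected subsystems, and abbreviate $P=G_{yv}$, $Q=G_{zu}$, $G=G_{zv}$. An SCM is admissible exactly when $\det(I-\Phi G)\not\equiv0$, which is an open condition. The TFM of the NDS is

$$H(\lambda,\Phi)=G_{yu}+P(I-\Phi G)^{-1}\Phi Q .$$

The *rank deficiencies* of the NDS are $m_v-\operatorname{rank}P$ and $m_z-\operatorname{rank}Q$. As in [1, Lemma 1], SCMs are compared through their TFMs.

**Definition 1.** The *undifferentiable region* $\mathscr U(\Phi_0)$ of an admissible $\Phi_0$ is the set of admissible $\Phi$ with $H(\lambda,\Phi)\equiv H(\lambda,\Phi_0)$. The structure is *locally identifiable* at $\Phi_0$ if $\Phi_0$ is an isolated point of this set, and *globally identifiable* if it is the only point.

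**Definition 2.** Consider all undifferentiable regions of all NDSs whose rank deficiencies are at most $p$ and $q$, respectively. $M(p,q)$ is the supremum of the number of isolated points of such a region. $M_f(p,q)$ is the supremum of the cardinalities of those regions that are finite.

Clearly $M_f\le M$. Replacing each subsystem by its dual transposes $H$ and interchanges the deficiencies, so both functions are symmetric in $p$ and $q$.

Let $d(a,b)$ be the number of standard Young tableaux of the $a\times b$ rectangle. It is the degree of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$. The following published results are used.

**F1)** (Bézout and Bertini; see [16].) On an irreducible $k$-dimensional subvariety of a product of projective spaces, the number of isolated solutions of $k$ multihomogeneous equations is at most the intersection number of their classes. For generic linear equations, equality holds and the solutions avoid any prescribed proper closed subset.

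**F2)** ([10].) In the Grassmannian of $m$-dimensional spaces of polynomials of degree less than $m+b$, take Schubert varieties for the osculating flags at distinct real points, with total codimension $mb$. They meet transversally, and only at real points. The number of these points is the dimension of the $SL_m$-invariants in the tensor product of the corresponding irreducible representations. In particular, a polynomial with $mb$ roots, all real and distinct, is the Wronskian, up to a scalar, of exactly $d(m,b)$ such spaces, all real.

**F3)** (Littlewood–Richardson rule [17].) In $m$ variables, Schur polynomials satisfy $s_\nu s_\kappa=\sum_T s_{\nu+\mathrm{wt}(T)}$. The sum is over the semistandard tableaux $T$ of shape $\kappa$ with entries at most $m$ such that adding the weights of the columns of $T$ to $\nu$, from right to left, gives a partition at every step.

## III. An Upper Bound on Structure Ambiguity

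Fix an NDS with deficiencies $p,q$ and an admissible $\Phi_0$. Let the polynomial matrices $K$ and $R$ be bases, over $\mathbb R(\lambda)$, of the kernel of $P$ and of the image of $(I-G\Phi_0)^{-1}Q$. Scale $K$ so that $GK$ is polynomial, and put

$$W(\lambda)=\begin{bmatrix}K&\Phi_0R\\ GK&R\end{bmatrix}.$$

This matrix has $p+m_z-q$ columns. They are independent because $I-G\Phi_0$ is invertible.

**Lemma 1.** For an admissible $\Phi$, the rank of $[I,\,-\Phi]W$ is at least $p$. It equals $p$ if and only if $\Phi\in\mathscr U(\Phi_0)$.

**Proof:** Direct computation gives

$$H(\lambda,\Phi)-H(\lambda,\Phi_0)=P(I-\Phi G)^{-1}(\Phi-\Phi_0)(I-G\Phi_0)^{-1}Q,$$

$$[I,\,-\Phi]W=[(I-\Phi G)K,\ (\Phi_0-\Phi)R].$$

The $p$ columns of $(I-\Phi G)K$ are a basis of the kernel of $P(I-\Phi G)^{-1}$. The two TFMs agree exactly when the remaining columns lie in this kernel. $\Diamond$

For $p=0$, the region is thus open in an affine space, and has an isolated point only if it is a singleton. This recovers the known value $M(0,q)=M(p,0)=1$.

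Now let $\Phi\in\mathscr U(\Phi_0)$ and $\Gamma=\ker[I,\,-\Phi]$. Call a real $\lambda$ *good* if $W(\lambda)$ is of FCR and $[I,\,-\Phi]W(\lambda)$ has rank $p$. All but finitely many values are good. Write $\mathcal W_\lambda$ for the column space of $W(\lambda)$. For a good $\lambda$:

- $\Gamma\cap\mathcal W_\lambda$ has codimension $q$ in $\Gamma$ and codimension $p$ in $\mathcal W_\lambda$.
- $\Gamma^\perp\cap\mathcal W_\lambda^\perp$ has codimension $p$ in $\Gamma^\perp$ and codimension $q$ in $\mathcal W_\lambda^\perp$.

**Lemma 2.** Let $\Phi$ be isolated in $\mathscr U(\Phi_0)$. A proper subspace of $\Gamma$ contains $\Gamma\cap\mathcal W_\lambda$ for only finitely many good $\lambda$. Likewise, a proper subspace of $\Gamma^\perp$ contains $\Gamma^\perp\cap\mathcal W_\lambda^\perp$ for only finitely many good $\lambda$.

**Proof:** Let $C(\lambda)$ be a polynomial basis of the kernel of $[I,\,-\Phi]W$. If the first claim fails, some constant row $\eta\ne0$ satisfies $[0,\,\eta]WC=0$ at infinitely many points, and hence identically. Then $[I,\,-\Phi-\zeta\eta]WC\equiv0$ for every constant column $\zeta$.

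If the second claim fails, some constant column $\zeta\ne0$ lies in the column space of $[I,\,-\Phi]W$ at infinitely many points, and hence over $\mathbb R(\lambda)$. This space then contains the columns of $[I,\,-\Phi-\zeta\eta]W$ for every constant row $\eta$.

In both cases, $[I,\,-\Phi-\zeta\eta]W$ has rank at most $p$ for arbitrarily small $\zeta\eta\neq0$. By Lemma 1, $\Phi$ is not isolated. $\Diamond$

Lemma 2 allows the isolated SCMs to be described by $2pq$ coordinates. The equations in these coordinates have degree $O(p)$, apart from the inverse of one $q\times q$ matrix. Cramer's rule would cost a factor of order $q$ for each of $j$ equations involving this inverse. The next lemma lowers that factor to order $q/\sqrt j$.

**Lemma 3.** Let $A(\xi)$ be a $q\times q$ matrix that is affine in $\xi\in\mathbb C^k$ and invertible somewhere. Let $\mathcal T\subset\mathbb P^k\times\mathbb P^{q^2}$ be the closure of the graph of $\xi\mapsto A(\xi)^{-1}$, and put $\mu_j=h_1^{k-j}h_2^j[\mathcal T]$. Then $\mu_0=1$, and

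$$\mu_j\le\big(20(q+1)/\sqrt j\big)^j,\qquad 1\le j\le k .$$

This estimate leads to the following bound. Both are proven in the appendix.

**Theorem 1.** Under Assumption A1), for all $p,q\ge1$,

$$M(p,q)\le\big(40p+1200\sqrt{q/p}\,\big)^{pq}.$$

No Jacobian is assumed to have full rank. The count includes singular real points that are isolated only over the reals.

## IV. NDSs with Large Finite Undifferentiable Regions

Both constructions rest on a converse of Lemma 1.

**Lemma 4.** Let $m>p\ge1$, and let

$$W=\begin{bmatrix}K&\gamma_v\\ J&\gamma_z\end{bmatrix}$$

be a real rational matrix, with row blocks of sizes $m$ and $q+1$ and column blocks of sizes $p$ and $1$. Assume that $K(0)$ is finite and of FCR, that $J(0)=0$, and that

$$\mathscr Z(W)=\{\Phi\in\mathbb R^{m\times(q+1)}:\operatorname{rank}[I,\,-\Phi]W\le p\}$$

is finite and nonempty. Then $\mathscr Z(W)$ is an undifferentiable region of an NDS with deficiencies $p$ and $q$, in continuous or in discrete time. This NDS has a single external input and one stable, strictly proper state space subsystem. It is stable for every $\Phi\in\mathscr Z(W)$.

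**Proof:** Put $G=J(K^TK)^{-1}K^T$, $Q=\gamma_z-G\gamma_v$ and $G_{yu}=0$. Choose $P$ with kernel equal to the image of $K$. Then $G(0)=0$, so $I-\Phi G$ is invertible for every $\Phi$. After multiplying $P$ and the last column of $W$ by a power of $\lambda$, we also have $P(0)=0$ and $Q(0)=0$. The matrix

$$[I,\,-\Phi]W=[(I-\Phi G)K,\ (I-\Phi G)\gamma_v-\Phi Q]$$

has rank $p$ exactly when $H(\lambda,\Phi)=P\gamma_v$. So $\mathscr Z(W)$ is a level set of $H$. As it is finite and nonempty, $Q\ne0$, and the deficiencies are $p$ and $q$.

Choose $\varepsilon>0$ so that the disc $|\lambda|\le\varepsilon$ contains no pole of $P,Q,G$ and no zero of $\det(I-\Phi G)$ for $\Phi\in\mathscr Z(W)$. Replace $\lambda$ by $\varepsilon/(\lambda+1)$ in continuous time, or by $\varepsilon/\lambda$ in discrete time. This preserves ranks and the level sets of $H$. A minimal realization of $\left[\begin{smallmatrix}0&P\\ Q&G\end{smallmatrix}\right]$ is now stable and strictly proper. For $\Phi\in\mathscr Z(W)$, the characteristic polynomial $\det(\lambda I-A_{xx})\det(I-\Phi G)$ has no unstable root. $\Diamond$

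**Theorem 2.** For $1\le p\le q$, there is an NDS as in Lemma 4, with deficiencies $p$ and $q$, that has an undifferentiable region of exactly $d(p+1,q+1)$ elements. Moreover, $d(p+1,q+1)\ge(p/6)^{pq}$.

**Proof:** Let $\omega$ be a real polynomial of degree $(p+1)(q+1)$ with distinct nonzero real roots. Put $\varphi=col\{1,\lambda,\dots,\lambda^{p+q+1}\}$, $m=p+1$ and

$$W=\big[\varphi,\ \varphi',\ \dots,\ \varphi^{(p-1)},\ \omega\varphi^{(p+1)}-\omega'\varphi^{(p)}\big].$$

The conditions of Lemma 4 at $\lambda=0$ hold. If $w_\Phi$ is the Wronskian of the entries of $[I,\,-\Phi]\varphi$, then

$$\det\big([I,\,-\Phi]W\big)=\omega w_\Phi'-\omega'w_\Phi .$$

This vanishes exactly when $w_\Phi$ is proportional to $\omega$. Every $(p+1)$-dimensional space of polynomials of degree at most $p+q+1$ whose Wronskian is nonzero at $0$ has a unique basis of the form $[I,\,-\Phi]\varphi$. Hence F2) gives the count.

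Finally, the hook length formula gives

$$d(p+1,q+1)\ge d(p,q)\ge \frac{(pq)!}{(p+q)^{pq}}\ge\Big(\frac p{2e}\Big)^{pq}.\qquad\Diamond$$

The second construction uses many more internal inputs than $p$. It places the poles of $W$ in $\rho$ tight clusters of $w$ poles each. Each cluster imposes one rectangular Schubert condition on a block of the SCM. A further $\rho$ columns of the SCM absorb the polynomial terms that would otherwise overdetermine this block. For large $w$, these columns account for only a small part of the deficiency. The details are in the appendix.

**Theorem 3.** Let $p,w\ge1$, $\ell\ge2$ and $k\ge0$ be integers, and put $\rho=\ell(k+2p\ell-2)$. There is an NDS as in Lemma 4, with first deficiency $p$ and second deficiency less than $\rho(w+1)$, that has a finite undifferentiable region of cardinality at least

$$\Big(\frac{\ell}{ew}\Big)^{p\ell wk}.$$

**Remark 1.** These regions occur at specific SCMs, but they also affect estimation nearby. If the true SCM lies in such a region, the $\mathcal H_2$ fitting error vanishes at each element and is positive on a small sphere around it. By continuity, after a sufficiently small change of the true SCM the error still has a local minimum inside every one of these spheres.

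## V. The Growth Rate and Some Particular Situations

Together, the two constructions match Theorem 1 at leading order in the exponent.

**Theorem 4.** Under Assumption A1), for $1\le p\le q$,

$$\max\Big\{\frac p6,\ \frac{\sqrt{q/p}}{25(4+\ln q)^2}\Big\}\le M_f(p,q)^{\frac1{pq}}\le M(p,q)^{\frac1{pq}}\le40p+1200\sqrt{q/p}.$$

Consequently, as $q\to\infty$ and uniformly in $1\le p\le q$, both $M_f(p,q)$ and $M(p,q)$ equal

$$\big(p+\sqrt{q/p}\,\big)^{(1+o(1))pq}.$$

**Proof:** Of the inequalities, only the second lower bound remains to be shown. Put $w=\lceil\ln q\rceil+3$ and $\ell=\lfloor\sqrt{q/p}/w\rfloor$. Note that $w\le4+\ln q$. If $\ell\le ew$, then $\sqrt{q/p}<25w^2$ and the bound is trivial.

Otherwise, put $k=\lfloor q/(\ell(w+1))\rfloor-2p\ell+2$. Then $\rho(w+1)\le q$, and

$$\ell wk\ge\frac{qw}{w+1}-2p\ell^2w\ge q\Big(1-\frac3w\Big)\ge0 .$$

We have $0<\ln(\ell/(ew))\le w/2$ and $\ell\ge\sqrt{q/p}/(2w)$. Theorem 3 therefore gives

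$$\frac{\ln M_f(p,q)}{pq}\ge\ln\frac{\ell}{ew}-\frac32\ge\ln\frac{\sqrt{q/p}}{2e^{5/2}w^2},$$

and $2e^{5/2}<25$.

The logarithms of the two outer bounds in the theorem are both $\ln(p+\sqrt{q/p})+O(\ln\ln q)$. Since $p+\sqrt{q/p}\ge q^{1/3}$, the last assertion follows. $\Diamond$

The terms $p$ and $\sqrt{q/p}$ are equal at $q=p^3$.

**Corollary 1.** Under Assumption A1), with $p\ge1$:

1. If $p\le q\le p^3$, then $d(p+1,q+1)\le M_f(p,q)\le M(p,q)\le e^{O(pq)}d(p+1,q+1)$.
2. If $\varepsilon>0$ is fixed, $q\ge p^{3+\varepsilon}$ and $q\to\infty$, then
$$M_f(p,q)\ge q^{\left(\frac{\varepsilon}{6+2\varepsilon}-o(1)\right)pq}\,d(p+1,q+1).$$
3. $M(0,q)=1$, whereas $M_f(1,q)$ and $M(1,q)$ equal $q^{(1/2+o(1))q}$.

**Proof:** A standard tableau is determined by the row of each entry, so $d(p+1,q+1)\le(p+1)^{(p+1)(q+1)}$. With Theorem 2, this gives $\ln d(p+1,q+1)=pq\ln p+O(pq)$. The claims now follow from Lemma 1 and Theorems 2 and 4. $\Diamond$

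## VI. A Numerical Example

Let $\sigma=\lambda+1$, and consider the continuous time subsystem

$$z_1=\frac{v_1+u}{\sigma},\qquad z_2=\frac{v_2+u}{\sigma^2},\qquad y=z_1+z_2 .$$

Here $p=q=1$, so Assumption A2) of [1] holds. For $\Phi=[\phi_{ij}]$,

$$H=\frac{\sigma^2+\sigma-\phi_{11}-\phi_{22}+\phi_{12}+\phi_{21}}{(\sigma-\phi_{11})(\sigma^2-\phi_{22})-\phi_{12}\phi_{21}} .$$

At $\Phi_0=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, this is the coprime fraction $(\sigma^2+\sigma+1)/\sigma^3$. Comparing coefficients gives $\phi_{11}=\phi_{22}=\phi_{12}\phi_{21}=0$ and $\phi_{12}+\phi_{21}=1$. Hence $\mathscr U(\Phi_0)=\{\Phi_0,\Phi_0^T\}$. The structure is locally but not globally identifiable, contrary to Remark 1 of [1] and the paragraph following it.

At $\Phi_0=0$, the TFM is $(\sigma+1)/\sigma^2$. An SCM with this TFM must make the numerator vanish at $\sigma=-1$, which forces the denominator to be $\sigma^3$. It follows that $\mathscr U(0)=\{0\}$. The test of [1, Theorem 2] cannot detect this, because its matrix $X(\lambda)-\Phi_0Y(\lambda)$ is always square and nonsingular. The gap lies in the proof of Theorem 1 there, where the matrix $\Pi_2$ is treated as free although it is tied to the second SCM.

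For an instance beyond the transition, take $p=w=1$, $\ell=100$ and $k=802$ in Theorem 3. With $q=200000$, this gives $\ln M_f(1,q)>289000$, while $\ln d(2,q+1)\le(q+1)\ln4<278000$. No attempt has been made to find the smallest such $q$.

## VII. Concluding Remarks

For an unconstrained SCM, local identifiability guarantees global identifiability when one rank deficiency is zero. When both are positive, what remains is a bound on the ambiguity that is independent of the size of the NDS. The logarithm of the best such bound has been determined asymptotically.

Three questions are left open. For $q>p^3$, the two bounds on $M(p,q)^{1/pq}$ can differ by a factor of order $\ln^2q$. The extremal examples use one large subsystem, and the worst case for subsystems of bounded size may be smaller. Finally, the examples concern specific SCMs, and we do not know whether the same growth occurs on an open set of SCMs.

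## Appendix: Proof of Some Technical Results

Symbols introduced in a proof are local to that proof.

### Proof of Lemma 3

The value $\mu_0=1$ is clear. Let $j\ge1$, and assume $\mu_j>0$. Put $r=q+1$ and $n=r^2-1$. Let $\mathcal G\subset\mathbb P^n\times\mathbb P^n$ be the closure of the set of pairs $([B],[B^{-1}])$ with $B\in GL_r(\mathbb C)$.

By F1), $\mu_j$ counts the points of a generic affine $j$-plane at which $A$ is invertible and $A^{-1}$ satisfies $j$ generic affine equations. As this set is finite and nonempty, $A$ is injective on the plane. The matrices $B=diag\{A(\xi),1\}$ thus fill an affine chart of a $\mathbb P^j\subset\mathbb P^n$, and the equations are linear and homogeneous in $B^{-1}$. By F1) again,

$$\mu_j\le h_1^{n-j}h_2^{j}[\mathcal G]\le h_1^{n-j}h_2^{j-1}(h_1+h_2)[\mathcal G].\tag{A1}$$

For $([B],[Z])\in\mathcal G$ we have $BZ=ZB=\tau I$, where $\tau=\operatorname{tr}(BZ)/r$. The divisor $\tau=0$ on $\mathcal G$ has class $h_1+h_2$.

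For $1\le s\le r-1$, the pairs with $BZ=ZB=0$ and $\operatorname{rank}B=r-s$ form an irreducible set of dimension $(r^2-s^2)+s^2-2=n-1$. Those with $\operatorname{rank}Z=s$ form a dense subset $\Omega_s$. It is a single orbit of the action $(B,Z)\mapsto(g_1Bg_2^{-1},g_2Zg_1^{-1})$, which preserves $\mathcal G$. So the divisor is supported on the closures of the $\Omega_s$.

Each of these has multiplicity one. To see this, consider the part of the affine cone over $\mathcal G$ where the upper left $(r-s)\times(r-s)$ block $B_1$ of $B$ and the lower right $s\times s$ block $Z_0$ of $Z$ are invertible. There,

$$B=\begin{bmatrix}I&0\\ \alpha&I\end{bmatrix}\begin{bmatrix}B_1&0\\0&\tau Z_0^{-1}\end{bmatrix}\begin{bmatrix}I&\beta\\0&I\end{bmatrix},\qquad
Z=\begin{bmatrix}I&-\beta\\0&I\end{bmatrix}\begin{bmatrix}\tau B_1^{-1}&0\\0&Z_0\end{bmatrix}\begin{bmatrix}I&0\\-\alpha&I\end{bmatrix},$$

with $\alpha=B_{21}B_1^{-1}$ and $\beta=B_1^{-1}B_{12}$. For $\tau\ne0$ these are the Schur complement formulas, and they extend to $\tau=0$ by continuity. Hence $(B_1,Z_0,\alpha,\beta,\tau)$ are coordinates on an open set that meets $\Omega_s$, and $\tau$ vanishes simply.

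The right side of (A1) is therefore $\sum_s n_s$. Here $n_s$ is the finite number of points of $\Omega_s$ with $[B]$ in a generic $\mathbb P^j$ and $Z$ subject to $j-1$ generic linear equations. Matrices of corank $s$ have codimension $s^2$, so $n_s=0$ for $s>\sqrt j$.

For $s\le\sqrt j$, F1) lets us assume that $B_1$ is invertible at all these points, so that $Z=col\{-\beta,I\}Z_0[-\alpha,\,I]$. Choose an affine chart $x\in\mathbb C^j$ of the $\mathbb P^j$ that contains them. They are isolated solutions of the following system in the two groups of unknowns $x$ and $(\alpha,\beta,Z_0)\in\mathbb C^{2rs-s^2}$:

- $B(x)\,col\{-\beta,I\}=0$ and $B_{21}(x)=\alpha B_1(x)$, which are $2rs-s^2$ equations of bidegree $(1,1)$;
- the $j-1$ equations on $Z$, of bidegree $(0,3)$;
- one generic affine equation fixing the scale of $Z_0$, of bidegree $(0,1)$.

By F1), $n_s\le3^{j-1}\binom{2rs-s^2}{j}\le(6ers/j)^j$. Summing over $s\le\sqrt j$ gives $\mu_j\le\sqrt j\,(6er/\sqrt j)^j$. Since $j^{1/(2j)}\le e^{1/(2e)}$ and $6e^{1+1/(2e)}<20$, the lemma follows. $\Diamond$

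### Proof of Theorem 1

The bound exceeds $1$ and increases with $p$ and with $q$. We may thus assume that the deficiencies are exactly $p,q\ge1$. Put $D=pq$. Let $\Phi_1,\dots,\Phi_M$ be distinct isolated points of one region, and put $\Gamma_i=\ker[I,\,-\Phi_i]$. Every sample value of $\lambda$ below is taken to be good for all of them. Fix one such value $\lambda_0$.

*Step 1: common coordinates.* For $t=1,\dots,q$ we choose a value $\lambda_t$ and an affine $p$-plane $\mathcal X_t\subset\mathcal W_{\lambda_t}$ that meets each $\Gamma_i$ in a single point $x_t^{(i)}$.

Suppose this has been done up to $t-1$. The space

$$S_i=(\Gamma_i\cap\mathcal W_{\lambda_0})+\operatorname{span}\{x_1^{(i)},\dots,x_{t-1}^{(i)}\}$$

is a proper subspace of $\Gamma_i$. By Lemma 2, some $\lambda_t$ satisfies $\Gamma_i\cap\mathcal W_{\lambda_t}\not\subset S_i$ for all $i$. A generic affine $p$-plane in $\mathcal W_{\lambda_t}$ then meets each $\Gamma_i$ in one point, which lies outside $S_i$.

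The columns of $X^{(i)}=[x_1^{(i)},\dots,x_q^{(i)}]$ are therefore independent modulo $\mathcal W_{\lambda_0}$. So $[W(\lambda),X^{(i)}]$ is of FCR at $\lambda_0$, and hence at all but finitely many $\lambda$. At these values, a comparison of dimensions gives

$$\mathcal W_\lambda+\operatorname{im}X^{(i)}=\mathcal W_\lambda+\Gamma_i .\tag{A2}$$

Use the second part of Lemma 2 in the same way. For $s=1,\dots,p$ it yields a value $\lambda'_s$ satisfying (A2) for all $i$, and an affine $q$-plane $\mathcal Y_s\subset\mathcal W_{\lambda'_s}^\perp$ that meets each $\Gamma_i^\perp$ in a single point $y_s^{(i)}$. The rows of $Y^{(i)}=col\{y_1^{(i)},\dots,y_p^{(i)}\}$ are independent modulo $\mathcal W_{\lambda_0}^\perp$.

Let $\xi\in\mathbb R^{2D}$ be affine coordinates on $\prod_t\mathcal X_t\times\prod_s\mathcal Y_s$. They define matrices $X(\xi)$ and $Y(\xi)$. Let $\xi^{(i)}$ correspond to $(X^{(i)},Y^{(i)})$, and let $g(\xi)\in\mathbb R^D$ list the entries of $YX$. Then $g(\xi^{(i)})=0$.

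By (A2), the square affine system $yX^{(i)}=0$, $y\in\mathcal Y_s$, has the unique solution $y_s^{(i)}$. So the Jacobian of $g$ with respect to the $y$-coordinates is invertible at $\xi^{(i)}$. Near the points $\xi^{(i)}$, the set $g=0$ is thus a manifold $\mathcal M$ of dimension $D$.

*Step 2: one equation for the region.* Choose a basis $col\{L_1,L_2\}$ of $\mathcal W_{\lambda_0}^\perp$, where $L_1$ has $q$ rows. For a generic choice, $A(\xi)=L_1X(\xi)$ is invertible at every $\xi^{(i)}$. Put

$$L(\xi)=L_2-L_2X(\xi)A(\xi)^{-1}L_1 .$$

Its $m_v-p$ rows are independent, and they annihilate $\mathcal W_{\lambda_0}$ and $X(\xi)$. By (A2), at $\xi^{(i)}$ they form a basis of $\Gamma_i^\perp\cap\mathcal W_{\lambda_0}^\perp$. So $col\{Y,L\}$ is a basis of $\Gamma_i^\perp$ there. In particular, the points $\xi^{(i)}$ are distinct.

For $\xi$ near $\xi^{(i)}$, the row space of $col\{Y,L\}$ is that of $[I,\,-\Phi(\xi)]$, where $\Phi(\xi)$ is continuous and admissible, and $\Phi(\xi^{(i)})=\Phi_i$. Moreover, $YW(\lambda_0)$ has rank $p$.

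Take all minors of order $p+1$ formed from the $p$ rows of $YW$ and one row of $LW$. Let $f(\xi)$ be the sum of the squares of their coefficients in $\lambda$. Then $f$ is a polynomial of degree at most $2p+2$ in $\xi$ and at most $2$ in the entries of $A^{-1}$. By Lemma 1, near $\xi^{(i)}$ it vanishes exactly when $\Phi(\xi)$ lies in the region, that is, when $\Phi(\xi)=\Phi_i$.

If also $g(\xi)=0$, then the columns of $X(\xi)$ lie in $\Gamma_i$ and the rows of $Y(\xi)$ lie in $\Gamma_i^\perp$. This forces $\xi=\xi^{(i)}$. Hence the $\xi^{(i)}$ are isolated zeros of the nonnegative function $f$ on $\mathcal M$.

*Step 3: counting.* For every small $c\in\mathbb R^{2D}$, the function $f-c^T\xi$ has a local minimum on $\mathcal M$ near each $\xi^{(i)}$. These minima give $M$ distinct solutions of

$$g(\xi)=0,\qquad\nabla f(\xi)-g'(\xi)^T\nu=c,\qquad\nu\in\mathbb R^D.\tag{A3}$$

By Sard's theorem, $c$ can be taken to be a regular value of the map $(\xi,\nu)\mapsto\nabla f-g'^T\nu$ on $\mathcal M\times\mathbb R^D$. The $M$ solutions are then nonsingular, and so they are isolated over $\mathbb C$.

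Derivatives of $A^{-1}$ are quadratic in $A^{-1}$. On $\mathcal T\times\mathbb P^D$, with $\mathcal T$ as in Lemma 3, system (A3) therefore homogenizes to $D$ equations of multidegree $(2,0,0)$ and $2D$ equations of multidegree $(2p+2,3,1)$. By F1),

$$M\le2^D\binom{2D}{D}\sum_{j=0}^D\binom Dj(2p+2)^{D-j}3^j\mu_j .$$

Since $(D/j)^{j/2}\le e^{D/(2e)}$, Lemma 3 gives $\mu_j\le e^{D/(2e)}(20(q+1)/\sqrt D)^j$. As $8e^{1/(2e)}<10$,

$$M\le10^D\Big(2p+2+\frac{60(q+1)}{\sqrt{pq}}\Big)^D\le\big(40p+1200\sqrt{q/p}\,\big)^{pq}.\qquad\Diamond$$

### Proof of Theorem 3

Put $m=p\ell$, $T=\rho w$ and $b=T(\ell-1)/\ell$. Then $b$ is an integer, $b\ge w$, and

$$mb=(m-p)T.\tag{A4}$$

*Step 1: a real Schubert problem.* Let $F_j$ be an $(m+b)\times(p+w)$ matrix of FCR. The $m$-dimensional row spaces $\mathcal A\subset\mathbb C^{1\times(m+b)}$ with $\dim(\mathcal AF_j)\le p$ form the Schubert variety of the $(m-p)\times w$ rectangle. By (A4), the codimensions of $\rho$ such varieties add up to $mb$. By F2), there are real $F_1,\dots,F_\rho$ for which they meet transversally, and only at real points. Let $n_*$ be the number of these points.

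The representations of $SL_m$ for the rectangles $(m-p)\times w$ and $p\times w$ are dual to each other. By F2) and F3), $n_*$ is therefore the number of sequences of $\rho$ semistandard $p\times w$ tableaux, with entries at most $m$, that satisfy two conditions:

- Reading the tableaux in order, each by columns from right to left, every partial weight is a partition.
- The total weight is a multiple of $\mathbf 1=(1,\dots,1)$.

*Step 2: many solutions.* We build such sequences in three parts. Put $n_0=\ell(m-1)$ and $\nu=(2m-2,2m-4,\dots,0)$.

The conjugate of $\nu$ has size $pn_0$ and at most $n_0$ parts, so it dominates the partition $(p,\dots,p)$. Hence there is a semistandard tableau of this conjugate shape containing each of $1,\dots,n_0$ exactly $p$ times. Equivalently, there are $p$-element subsets $I_1,\dots,I_{n_0}$ of $\{1,\dots,m\}$ whose indicator vectors have partial sums $\nu^{(i)}$ that are partitions, with $\nu^{(n_0)}=\nu$. The first part consists of $n_0$ tableaux, the $i$-th having $w$ columns equal to $I_i$. Its partial weights are convex combinations of consecutive $w\nu^{(i)}$, so they are partitions.

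The second part consists of $k$ blocks of $\ell$ tableaux. Row $i$ of each tableau takes its entries from $\{(i-1)\ell+1,\dots,i\ell\}$, and each of $1,\dots,m$ occurs exactly $w$ times in each block. At the start of a block, consecutive parts of the weight differ by $2w$. All partial weights are therefore partitions.

For one row index in one block, the choices correspond to the $\ell\times\ell$ nonnegative integer matrices with all row and column sums equal to $w$. These matrices index the double cosets of $S_w^\ell$ in the symmetric group $S_{\ell w}$. Their number is at least

$$(\ell w)!/(w!)^{2\ell}\ge(\ell/(ew))^{\ell w}.$$

The third part repeats the first in reverse order, with each element $i$ of each subset replaced by $m+1-i$. Between its tableaux, the weights are $w(k+2m-2)\mathbf 1$ minus the reversal of $w\nu^{(i)}$, for $i=n_0,\dots,0$. These are partitions, and the last one is a multiple of $\mathbf 1$.

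The three parts contain $2n_0+k\ell=\rho$ tableaux. Hence

$$n_*\ge(\ell/(ew))^{p\ell wk}.$$

*Step 3: splitting the clusters.* By transversality, each solution $\mathcal A$ is a smooth point of each Schubert variety, so $\dim(\mathcal AF_j)=p$. Make generic real changes of basis in $\mathbb R^{m+b}$ and in the columns of each $F_j$. Every solution is then the row space of some $[I,\,-\Psi]$, and $F_j=[B_j,C_j]$, where $B_j$ has $p$ columns and $[I,\,-\Psi]B_j$ is of FCR.

Number the columns of $C_1,\dots,C_\rho$ as $c_1,\dots,c_T$. Put $\lambda_t=j$ when $c_t$ belongs to $C_j$. By interpolation, choose

$$B(\lambda)=\lambda^\rho col\{I_p,0\}+B^\circ(\lambda),\qquad\deg B^\circ<\rho,\qquad B(j)=B_j .$$

Each of the $n_*$ points gives a real solution of

$$[I,\,-\Psi]\big(c_t-B(\lambda_t)x_t\big)=0,\qquad t=1,\dots,T,\tag{A5}$$

in the unknowns $\Psi$ and $x_t\in\mathbb R^p$. By (A4), this system is square. The solutions are nonsingular. Indeed, in a solution of the linearized system, $\dot\Psi$ is tangent to all the Schubert varieties. So $\dot\Psi=0$, and then every $\dot x_t=0$.

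By the implicit function theorem, the $n_*$ solutions persist, with distinct $\Psi$, when the $\lambda_t$ are moved to nearby distinct real values. Fix such values. The solutions then persist for all parameters $\theta=(B^\circ,c_1,\dots,c_T)$ in a nonempty open set $\mathcal O\subset\mathbb R^{(m+b)(p\rho+T)}$.

With $\varphi=col\{1,\lambda,\dots,\lambda^{\rho-1}\}$, define

$$W_\theta=\begin{bmatrix}B(\lambda)&\sum_t c_t/(\lambda-\lambda_t)\\0&\varphi\end{bmatrix}.$$

For $\Phi=[\Psi,\Theta]\in\mathbb R^{m\times(b+\rho)}$, we have $[I,\,-\Phi]W_\theta=[S,\gamma]$, where

$$S=[I,\,-\Psi]B,\qquad\gamma=\sum_t\frac{[I,\,-\Psi]c_t}{\lambda-\lambda_t}-\Theta\varphi.\tag{A6}$$

Given a solution of (A5), put $\chi=\sum_tx_t/(\lambda-\lambda_t)$. Then $S\chi$ has the same residues as $\gamma$, and its polynomial part has degree less than $\rho$. So $\gamma=S\chi$ for a suitable $\Theta$. It follows that $|\mathscr Z(W_\theta)|\ge n_*$ for all $\theta\in\mathcal O$.

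*Step 4: finiteness.* Let $\mathcal V$ be the real algebraic set of pairs $(S,\gamma)$ such that:

- $S-\lambda^\rho col\{I_p,0\}$ is an $m\times p$ polynomial matrix of degree less than $\rho$;
- $\gamma$ is a rational $m$-vector with at most simple poles at the $\lambda_t$, no other finite poles, and polynomial part of degree less than $\rho$;
- $[S,\gamma]$ has rank $p$.

We claim that $\dim\mathcal V\le mp\rho+pT$.

Let $S_1$ be the upper $p\times p$ block of $S$, which is monic of degree $\rho$. For a pair in $\mathcal V$ we have $\gamma=S\chi$, and the first $p$ rows show that $\chi$ is strictly proper. Write

$$\chi\prod_t(\lambda-\lambda_t)=\pi+a/\psi .$$

Here $\pi$ is a polynomial vector of degree less than $T$. The vector $a/\psi$ is strictly proper, and $\psi$ is its monic least common denominator, of degree $\kappa$. The vector $Sa/\psi$ is polynomial, so $\psi$ divides $\det S_1$ and $\kappa\le p\rho$. For fixed $\kappa$, the triple $(\pi,a,\psi)$ has $pT+(p+1)\kappa$ parameters.

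The map $g\mapsto ga\bmod\psi$ takes polynomial rows onto $\mathbb R[\lambda]/(\psi)$, because $\psi$ and the entries of $a$ have no common factor. It annihilates the polynomial combinations of the rows of $S_1$. Division by $S_1$ shows that it is already onto when restricted to rows of degree less than $\rho$. So, given $a$ and $\psi$, each of the $m$ rows of $S$ satisfies $\kappa$ independent affine conditions. As $m\ge p+1$,

$$\dim\mathcal V\le\max_\kappa\{pT+(p+1)\kappa+m(p\rho-\kappa)\}\le mp\rho+pT .$$

Now consider the real algebraic set $\mathcal I=\{(\theta,\Phi):\Phi\in\mathscr Z(W_\theta)\}$. By (A6), a point of $\mathcal I$ is determined by $\Psi$, by the last $b$ rows of $B^\circ$ and of the $c_t$, and by $(S,\gamma)\in\mathcal V$. Using (A4),

$$\dim\mathcal I\le mb+b(p\rho+T)+mp\rho+pT=(m+b)(p\rho+T).$$

This is the dimension of the parameter space. An infinite semialgebraic set has positive dimension, so the parameters $\theta$ with infinite $\mathscr Z(W_\theta)$ form a set of smaller dimension. Some $\theta\in\mathcal O$ therefore has $\mathscr Z(W_\theta)$ finite.

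Finally, apply Lemma 4 to $W_\theta(1/\lambda)\,diag\{\lambda^\rho I_p,1\}$. This matrix has the same set $\mathscr Z$, and its first $p$ columns equal $col\{I_p,0\}$ at $\lambda=0$. The resulting deficiencies are $p$ and $b+\rho-1<\rho(w+1)$. $\Diamond$
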